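# SUPER-RESOLUTION OF THE NULL REGION IN FUNCTIONAL LINEAR REGRESSION WITH SMOOTH PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how precisely one can locate the boundary of the region on which a functional regression coefficient vanishes. The errors are Gaussian, the coefficient lies in a Sobolev ball of order $r$ and leaves zero like a power $\alpha$, and the predictor curves are fully observed and infinitely smooth. Under moment, bandwidth and growth conditions on the curves, the answer is governed by the ridge leverage $R_n$ of the boundary point. If $R_n$ is stable under small changes of the other endpoints, every set that covers the null region uniformly over the ball must overshoot the boundary by at least $\{1-o(1)\}(\alpha-r+1/2)^2(\log R_n)^2/(4R_n)$. A two-stage penalized least squares procedure attains this value without knowing $\alpha$ or the covariance. For the truncated linear model we also obtain the exact local minimax constant among all estimators. The precision is finer than the resolution at which the coefficient itself can be estimated. With Fourier or Legendre eigenfunctions and geometrically decaying eigenvalues, for instance, only $d\asymp\log n$ components are estimable, yet the optimal precision has order $(\log d/d)^2$.

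*Key words and phrases:* Christoffel function, functional linear regression, honest inference, null region, severely ill-posed problem, truncated linear model.

## 1. Introduction

Consider the scalar-on-function regression

$$Y_i=\int_0^1X_i(t)\beta(t)dt+e_i,\qquad i=1,\ldots,n,\tag{1.1}$$

in which the $X_i$ are independent copies of a centered process $X$, and the errors are independent $N(0,\sigma^2)$ variables, independent of the curves. An interval on which $\beta$ vanishes is a part of the curve with no effect on the response. Its endpoint, such as the age at which an exposure stops mattering, is often the quantity of scientific interest. We ask how accurately this endpoint can be found.

James, Wang, and Zhu (2009) introduced estimators of $\beta$ with exact zeros. Zhou, Wang, and Wang (2013) pointed out a conflict: a precise boundary calls for many knots, while a stable estimate of $\beta$ calls for few. They responded with a second stage that searches for the boundary on a grid unrelated to the knots. This raises the question of whether the boundary can really be found more finely than $\beta$ can be resolved. Their theory does not answer it for a fixed process $X$. Their condition $A_8$ keeps the trace of a spline Gram matrix away from zero, whereas with $k$ evenly spaced knots that trace is $O_p(1/k)$ whenever $E\int X^2<\infty$.

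Consistency of estimated null regions or truncation points was later proved by Hall and Hooker (2016), Lin et al. (2017), Guan, Lin, and Cao (2020), and Zhu et al. (2026). Lundborg, Shah, and Peters (2022) built one-sided confidence intervals for a truncation point by inverting tests. These works do not give the optimal precision. In related inverse problems, Goldenshluger, Tsybakov, and Zeevi (2006) found minimax rates for a change-point under polynomial ill-posedness. Brunel, Klusowski, and Yang (2021) bounded the risk of estimating a convex support under Gaussian noise, with a gap between the upper and lower rates.

We answer the question for a class of infinitely smooth predictors. Such a design reveals only $O(d_n)$ moments of $\beta$, where $d_n$ is an effective bandwidth, so its resolution length is $1/d_n$. Suppose that $\beta$ has $r$ square-integrable derivatives and behaves like $(\theta-t)^\alpha$ to the left of a boundary point $\theta$. Under the conditions in the Appendix and a stability property of the design, the best attainable precision for a set that covers the null region is

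$$\delta_n=\frac{(\alpha-r+1/2)^2(\log R_n)^2}{4R_n},\tag{1.2}$$

up to a factor $1+o(1)$. Here $R_n$ measures how poorly $X(\theta)$ is predicted from the part of the curve outside the null interval. Without stability, we prove upper and lower bounds of the same form, with $R_n$ evaluated on slightly different sets. For every stationary spectral density of order $\exp(-a|\omega|^\gamma)$, and for some nonstationary designs, we show that the conditions on the covariance hold and that the optimal precision beats $1/d_n$ by a power of $d_n$. The fine boundary search of Zhou, Wang, and Wang (2013) thus targets information that is present in the data. Pointwise confidence intervals cannot recover it.

The mechanism is familiar for polynomials: one of degree $N$ that is bounded on $[-1,0]$ can grow like $\exp(2N\sqrt s)$ at a small $s>0$. This fact produces a squared logarithm over $N^2$ in the analysis of the Lanczos method by Kuczyński and Woźniakowski (1992). Its refined form is the Bessel limit for orthogonal polynomials at a hard edge (Lubinsky (2008); Eichinger, Lukić, and Woracek (2024)). Our main technical step is a Bessel law for the ridge-regularized space of a smooth process, on a window that grows with $n$. Its proof uses the Livšic characteristic function of an operator (see Brodskii (1971)), applied to differentiation. The quantity $1/R_n$ is a regularized Christoffel function in the sense of Pauwels, Bach, and Vert (2018). Passing from a confidence ellipsoid to statements about features of $\beta$ is the strict bounds idea (Stark (1992)), and our use of duality follows Donoho (1994).

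Section 2 defines the procedure, and Section 3 states its optimality. Section 4 evaluates the precision for specific designs, and Section 5 discusses what remains open. The conditions and all proofs are in the Appendix.

## 2. Estimation of the Null Region

Fix an integer $r\ge0$. Let $W$ be the Sobolev space on $[0,1]$ with $\|g\|_W^2=\sum_{j\le r}\|g^{(j)}\|_2^2$, and let $W(L)$ be its ball of radius $L$. Fix a minimal length $\rho\in(0,1)$. For $0\le t\le1-\rho$, we use one of two families of candidate intervals:

$$I_t=[t,t+\rho]\quad\text{(sliding)},\qquad\qquad I_t=[t,1]\quad\text{(terminal)}.$$

The null region $\mathcal T$ is the union of the $I_t$ on which $\beta$ vanishes. The sliding family captures every null interval of length at least $\rho$. The terminal family gives the truncated model of Hall and Hooker (2016).

### 2.1. Initial fit

Let $\tilde\beta$ minimize

$$J(g)=\sum_{i=1}^n\Big(Y_i-\int X_ig\Big)^2+\tau\|g\|_W^2$$

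over $W$. Write $M_\tau$ for the hat matrix of this ridge regression. We take $\tau$ to be the smallest number with $\tau\ge\log n$ and $\operatorname{tr}M_\tau\le\tau$. This choice depends only on the curves.

### 2.2. Search over candidate intervals

Fix any constant $c_*\ge L+3\sigma$. Accept $I_t$ if

$$\min\{J(g):g\in W,\ g=0\text{ on }I_t\}\le J(\tilde\beta)+c_*^2\tau,\tag{2.1}$$

and let $\hat{\mathcal T}$ be the union of the accepted intervals. Each comparison requires one ridge regression. The choice of $c_*$ does not affect the limits below.

## 3. Precision of the Estimated Boundary

Call a random set $\tilde{\mathcal T}$ *honest with coverage $p$* if

$$\liminf_{n\to\infty}\ \inf_{\beta\in W(L)}\Pr\nolimits_\beta(\mathcal T\subseteq\tilde{\mathcal T})\ge p.$$

This is a uniform version of the usual requirement that an estimate vanish on the null region.

**Theorem 1.** *Let $\beta\in W(L)$.*

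(i) *For any square-integrable design curves and $n\ge2$, $\Pr(\mathcal T\subseteq\hat{\mathcal T})\ge1-1/n$.*

(ii) *Under condition $A_1$ in the Appendix, any fixed compact set disjoint from $\mathcal T$ is disjoint from $\hat{\mathcal T}$ with probability tending to 1.*

Now let $\theta\in(0,1-\rho)$ be the left endpoint of a null interval. Right endpoints are handled by reflection. Condition $A_4$ says that $\beta(\theta-s)$ has order $s^\alpha$ for $0<s\le2s_0$. We set

$$\kappa=\alpha-r+1/2>0.$$

Condition $A_2$ says that, after a component of variance $o(1/n)$ is discarded, the reproducing kernel Hilbert space $H_n$ of $X$ satisfies a Bernstein inequality $\|\phi'\|_{H_n}\le K_n\|\phi\|_{H_n}$. Stationarity is not required. The elements of $H_n$ are then entire functions. Put $d_n=K_n+\log n$. By (A.3) below, the data carry no asymptotic information about bounded perturbations of $\beta$ that are orthogonal to the polynomials of degree below $\lceil8d_n\rceil$.

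For small $\eta$ of either sign, let

$$S(\eta)=[-\eta,\theta]\cup[\theta+\rho-\eta,1+\eta]\quad\text{(sliding)},\qquad S(\eta)=[-\eta,\theta]\quad\text{(terminal)}.$$

This is the complement of $I_\theta$, with every endpoint other than $\theta$ moved outward by $\eta$. Define

$$R_n(\eta)=\sup\Big\{\phi(\theta)^2:\ \int_{S(\eta)}\phi^2+\frac1n\|\phi\|_{H_n}^2\le1\Big\},\qquad\delta_n(\eta)=\frac{\kappa^2\log^2R_n(\eta)}{4R_n(\eta)},\tag{3.1}$$

and write $R_n=R_n(0)$ and $\delta_n=\delta_n(0)$. When $R_n\to\infty$, it can be expressed through the process itself:

$$R_n\sim\min_g\Big[nE\Big\{X(\theta)-\int_{S(0)}gX\Big\}^2+\int_{S(0)}g^2\Big].\tag{3.2}$$

Condition $A_3$ requires the leverage to exceed $d_n$ by a power. We call the design *stable* if

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac{R_n(-\eta)}{R_n(\eta)}=1.$$

**Theorem 2.** *Assume $A_1$–$A_4$ and $\|\beta\|_W<L$. Fix $\varepsilon\in(0,1)$ and $\eta\in(0,\eta_0]$, with $\eta_0$ as in $A_3$.*

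(i) *With probability tending to 1, $\hat{\mathcal T}$ does not meet $[\theta-s_0,\ \theta-(1+\varepsilon)\delta_n(\eta)]$.*

(ii) *Every set that is honest with coverage $p$ contains $[\theta-(1-\varepsilon)\delta_n(-\eta),\ \theta]$ with probability at least $p-o(1)$.*

(iii) *If the design is stable, then $\hat\theta=\inf\{t\in\hat{\mathcal T}:t\ge\theta-s_0\}$ satisfies*

$$(\theta-\hat\theta)/\delta_n\to1\quad\text{in probability}.$$

The lower bound holds at each individual $\beta$. For a stable design, an honest procedure therefore cannot improve on (2.1), even if it is built with knowledge of the covariance and tuned to the true coefficient. The order $\alpha$ and the smoothness $r$ affect only the constant.

In the truncated model, giving up honesty gains exactly a factor of two.

**Theorem 3.** *Take the terminal family and a stable design, and suppose that some coefficient satisfies the assumptions of Theorem 2. Let $\mathcal F_n$ consist of all $\beta\in W(L)$ that satisfy $A_4$(a), with the same constants, at a point $\theta_\beta$ with $|\theta_\beta-\theta|\le1/d_n$. Then*

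$$\inf_{\tilde\theta}\sup_{\beta\in\mathcal F_n}\Pr\nolimits_\beta\big(|\tilde\theta-\theta_\beta|>x\delta_n\big),$$

*where the infimum is over all estimators, tends to 0 if $x>1/2$ and has lower limit at least $1/2$ if $x<1/2$.*

## 4. Explicit Rates and Comparisons

For stationary $X$, write the covariance as $(2\pi)^{-1}\int e^{i\omega(s-t)}f(\omega)d\omega$.

**Theorem 4.** *In each case below, $A_2$ and $A_3$ hold for sufficiently small $\eta_0$. Condition $A_1$ also holds if $X$ is Gaussian.*

(i) *If $f(\omega)\asymp\exp(-a|\omega|^\gamma)$ with $0<\gamma<1$, then $d_n\asymp(\log n)^{1/\gamma}$, the design is stable, and*

$$R_n\sim\frac1{2\pi}\int\log\{1+nf(\omega)\}d\omega\sim\frac{\gamma\,(\log n)^{1+1/\gamma}}{\pi(1+\gamma)a^{1/\gamma}}.$$

(ii) *Suppose that $f(\omega)\asymp e^{-a|\omega|}$, or that the eigenfunctions of the covariance are the trigonometric or Legendre basis, in the natural order, with eigenvalues $\lambda_j\asymp e^{-aj}$. Then $d_n\asymp\log n$ and $R_n(\eta)\asymp(\log n)^2$ for $|\eta|\le\eta_0$. In the stationary case, the design is stable for the terminal family if $f$ is nonincreasing on $[0,\infty)$.*

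(iii) *If $f(\omega)\asymp\exp(-a|\omega|^\gamma)$ with $\gamma>1$, then $d_n\asymp\log n$, the design is stable, and*

$$R_n\sim q\Big\{\frac{\gamma\log n}{2(\gamma-1)\log\log n}\Big\}^2.$$

*For the terminal family, $q=1/\theta$. For the sliding family, $q=(\xi-\theta)^2/\{\theta\rho(1-\theta)\}$, where $\xi$ is the mean of the density on $(\theta,\theta+\rho)$ proportional to $|t(t-\theta)(t-\theta-\rho)(t-1)|^{-1/2}$.*

In case (ii), the optimal precision has order $(\log\log n/\log n)^2$. For the squared exponential covariance and the terminal family,

$$\delta_n\sim\kappa^2\theta\,\frac{(\log\log n)^4}{(\log n)^2}.$$

The next result shows that the gain is unavailable to pointwise inference, and that it disappears for predictors of finite smoothness.

**Proposition 1.** *Assume $A_4$ and $\|\beta\|_W<L$.*

(i) *Assume also $A_2$ and $r\ge1$, and let $0<s_n=o(d_n^{-(r-1/2)/\alpha})$. Any confidence interval for $\beta(\theta-s_n)$ with asymptotic coverage $p$, uniformly over $W(L)$, contains 0 with probability at least $p-o(1)$.*

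(ii) *If $X$ is stationary with $f(\omega)\asymp(1+|\omega|)^{-2\nu}$, $\nu>1/2$, and $0<s_n=o(n^{-1/(2\alpha+2\nu+1)})$, then every set that is honest with coverage $p$ contains $[\theta-s_n,\theta]$ with probability at least $p-o(1)$.*

Since $\alpha>r-1/2$, the undecided zone in (i) is much longer than $1/d_n$, while $\delta_n$ is much shorter under $A_3$. In (ii), the zone is much longer than the resolution length $n^{-1/(2\nu)}$.

## 5. Concluding Remarks

For the smooth designs studied here, locating the null region and resolving the coefficient are different problems. The number of estimable components limits the second, and the leverage at the boundary limits the first. The gain comes from testing that $\beta$ vanishes on a whole interval.

Some questions remain open. In Theorem 4(ii), we obtain the exact order in all cases, but the exact constant only where stability is proved. We give no upper bound for finitely smooth predictors, and we do not treat discretely observed curves. Finally, the explicit rates are logarithmic in $n$, so the limiting constants need not be accurate at moderate sample sizes.

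## Appendix: Conditions and Proofs

### A.1. Notation and conditions

The letters $C$ and $c$ denote positive constants that do not depend on $n$. Write $\|g\|_\Gamma^2=E(\int Xg)^2$. We abbreviate $K_n$, $d_n$ and $\|\cdot\|_{H_n}$ to $K$, $d$ and $\|\cdot\|_H$.

$A_1$: The covariance function is continuous, $\|g\|_\Gamma>0$ for all nonzero $g\in L^2[0,1]$, and $E(\int Xg)^4\le C\|g\|_\Gamma^4$.

$A_2$: For each $n$, the covariance function is a sum $\Gamma_n+\Gamma_n'$ of continuous covariance functions, with $n\sup_t\Gamma_n'(t,t)\to0$. The reproducing kernel Hilbert space $H_n$ of $\Gamma_n$ is closed under differentiation, and $\|\phi'\|_H\le K_n\|\phi\|_H$.

$A_3$: For some $c_1>0$ and $0<\eta_0<\min(s_0,\rho,1-\theta-\rho)/4$, we have $d_n\le R_n(\eta_0)^{1-c_1}$ for all large $n$.

$A_4$: For some $\alpha\ge0$ with $\kappa=\alpha-r+1/2>0$, some $s_0\in(0,\theta/2)$, and all $0<s\le2s_0$:

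(a) $\beta=0$ on $I_\theta$, and $\beta(\theta-s)\ge c_0s^\alpha$, where $c_0>0$;

(b) $\int_{\theta-s}^\theta(\beta^{(r)})^2\le C_0s^{2\kappa}$.

A coefficient that is negative near $\theta$ is handled by changing the sign of the response.

We record some consequences of $A_2$. Let $D$ denote differentiation on $H_n$. We have

$$\sup_{[0,1]}|\phi^{(j)}|\le CK^j\|\phi\|_H,\qquad\|\phi(\cdot+s)\|_H\le e^{K|s|}\|\phi\|_H.\tag{A.1}$$

The first bound shows that $\phi$ is entire. The second follows because translation by $s$ is $e^{sD}$. The decomposition of the covariance gives, for $g\in L^2[0,1]$,

$$0\le\|g\|_\Gamma^2-\sup_{\|\phi\|_H\le1}\Big(\int g\phi\Big)^2\le o(1/n)\|g\|_2^2.\tag{A.2}$$

Let $\Pi$ be the projection of $L^2[0,1]$ onto polynomials of degree below $m=\lceil8d\rceil$. The Taylor remainder of order $m$ of the $H_n$-valued map $t\mapsto\Gamma_n(\cdot,t)$ has norm at most $CK^m/m!\le Ce^{-m}\le C/n$. Hence

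$$nE\|X-\Pi X\|_2^2\to0.\tag{A.3}$$

Finally, an element of the full reproducing kernel space of $X$ with norm at most $\sqrt n$ is the sum of an element of $H_n$ of no larger norm and a function that is uniformly $o(1)$. Using the full space in (3.1) therefore changes a divergent $R_n$ by a factor $1+o(1)$. Hilbert space duality then gives (3.2). For stationary $X$ with $H_n$ obtained by spectral truncation, the same comparison applies to every $R_n(\eta)$.

### A.2. Proof of Theorem 1

Define $\mathbf X:W\to\mathbb R^n$ by $\mathbf Xg=(\int X_ig)_i$, and let $Q(g)=|\mathbf Xg|^2+\tau\|g\|_W^2$. Then

$$J(g)-J(\tilde\beta)=Q(g-\tilde\beta),\qquad\tilde\beta-\beta=(\mathbf X^*\mathbf X+\tau)^{-1}(\mathbf X^*e-\tau\beta).$$

It follows that $Q(\tilde\beta-\beta)^{1/2}\le(e^TM_\tau e)^{1/2}+\tau^{1/2}L$. Conditionally on the curves, Gaussian concentration gives

$$(e^TM_\tau e)^{1/2}\le\sigma\{(\operatorname{tr}M_\tau)^{1/2}+(2\tau)^{1/2}\}\le3\sigma\tau^{1/2}$$

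with probability at least $1-e^{-\tau}\ge1-1/n$. On this event $J(\beta)\le J(\tilde\beta)+c_*^2\tau$, which proves (i). On the same event, every accepted interval admits a function $g$ that vanishes on it and satisfies $Q(\beta-g)\le4c_*^2\tau$.

We convert this to the population norm by the small-ball method of Mendelson (2015). By $A_1$ and the Paley–Zygmund inequality, $E\min(|\int Xg|,1)\ge p_0>0$ whenever $\|g\|_\Gamma=1$. Consider those $g$ that also satisfy $\|g\|_2\le c\sqrt n$. By symmetrization and contraction, the expected uniform deviation of the sample mean of $\min(|\int X_ig|,1)$ over this class is at most $4c(E\|X\|_2^2)^{1/2}$. Choose $c$ to make this at most $p_0/4$. The bounded differences inequality then gives $|\mathbf Xg|\ge\sqrt n\,p_0/2$ throughout the class, with probability tending to 1. By homogeneity, $n\|g\|_\Gamma^2\le C(|\mathbf Xg|^2+\|g\|_2^2)$ for all $g$.

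Thus, with probability tending to 1 uniformly over $W(L)$, every accepted interval admits a function $g$ that vanishes on it and satisfies

$$\|\beta-g\|_W^2+(n/\tau)\|\beta-g\|_\Gamma^2\le C.\tag{A.4}$$

Since $\operatorname{tr}M_\tau\le\sum_i\|X_i\|_2^2/\tau$, we have $\tau=O_p(\sqrt n)$. If (ii) failed, there would be candidate intervals $I_{t_j}$ meeting the compact set, and a bounded sequence $g_j$ vanishing on $I_{t_j}$, with $\|\beta-g_j\|_\Gamma\to0$. Along a subsequence, $t_j\to t$ and $g_j$ converges weakly. The limit is $\beta$ by injectivity. Then $\beta=0$ on $I_t$ and $I_t$ meets the compact set, a contradiction. $\square$

Under $A_2$ we also have $\operatorname{tr}M_\tau\le\lceil8d\rceil+\sum_i\|X_i-\Pi X_i\|_2^2/\tau$. So (A.3) gives

$$\Pr(\tau\le10d)\to1.\tag{A.5}$$

### A.3. Extrapolation across an edge

On the complexification of $H_n$, consider norms

$$\|\phi\|_v^2=\int|\phi|^2v+\lambda\|\phi\|_H^2,\qquad\lambda\ge1/n.$$

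Call such a norm *admissible* if $v\ge0$ has compact support, is Lipschitz on each side of $\theta$, and satisfies

$$v(\theta-)=1,\qquad v(\theta+)=0,\qquad\int|\phi|^2|v'|\le Cd\|\phi\|_v^2.$$

For fixed $-\eta_0\le\eta_1<\eta_2\le\eta_0$, there is an admissible norm with $\lambda=1/n$ and

$$1_{S(\eta_1)}\le v\le1_{S(\eta_2)}.\tag{A.6}$$

To construct it, let $\chi$ equal 1 on $S(\eta_1)$, vanish off $S(\eta_2)$, and be linear in between. Take $v=e^{-2d}\{(1+e^{2d})^\chi-1\}$. Then $|v'|\le Cd(v+e^{-2d})$, and (A.1) gives $e^{-2d}|\phi|^2\le Cn^{-2}\|\phi\|_H^2$ on $S(\eta_2)$.

Given an admissible norm, let $k_t$ represent evaluation at $\theta+t$. Put $k=k_0$, which is real on the real line, and $R=\|k\|_v^2$. Note that $R\le Cn$. For complex $y$ with $|y|>K$, define

$$\Lambda_y(\phi)=\{(y-D)^{-1}\phi\}(\theta),\qquad F(y)=1+\Lambda_y(k).$$

Adjoints and the norm of $\Lambda_y$ are taken with respect to $\|\cdot\|_v$.

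**Lemma 1.** *Assume $A_2$ and take an admissible norm. There is a number $b$ with $K+1\le b\le Cd$ such that the following hold.*

(a) *For real $y>b$,*

$$y\|\Lambda_y\|^2\le|F(y)|^2-1\le3y\|\Lambda_y\|^2,\qquad\log|F(y)|\le R/(y-b).$$

(b) *For every $\delta>0$,*

$$\int_0^\delta\|k_t\|_v^2dt\le(R\delta)^{1/2}\exp\{4(R\delta)^{1/2}+2b\delta\}.$$

(c) *Suppose $d\le R^{1-c}$ for a fixed $c>0$. Then $\log|F(y)|=R/y+o(1)$ at $y=R/\log^2R$. Moreover, for a constant $x_0$ and large $n$,*

$$|k^{(j)}(\theta+x/R)|\le CR^{j+1}\qquad(0\le x\le x_0,\ j\le r),$$

$$k^{(r)}(\theta+x/R)\ge R^{r+1-o(1)}e^{2\sqrt x}\qquad(\text{uniformly for }x_0\le x\le\log^3R).$$

**Proof.** *Step 1: an energy identity.* Integration by parts gives

$$2\operatorname{Re}\langle D\phi,\phi\rangle_v=|\phi(\theta)|^2-\int|\phi|^2v'+2\lambda\operatorname{Re}\langle D\phi,\phi\rangle_H.$$

For a suitable $b\le Cd$, the last two terms together are at most $b\|\phi\|_v^2$ in absolute value.

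The functional $\Lambda_y$ is represented by $z=(\bar y-D^*)^{-1}k$, so $F(y)=1+\langle k,z\rangle_v$. Substituting $k=(\bar y-D^*)z$ in the cross term,

$$|F(y)|^2-1=2\operatorname{Re}y\,\|z\|_v^2-2\operatorname{Re}\langle Dz,z\rangle_v+|z(\theta)|^2.$$

Consequently

$$(2\operatorname{Re}y-b)\|\Lambda_y\|^2\le|F(y)|^2-1\le(2\operatorname{Re}y+b)\|\Lambda_y\|^2.\tag{A.7}$$

Put $u=\log|F|$. By (A.7), $u\le0$ on $\operatorname{Re}y\le-b$, while $u$ is harmonic and nonnegative on $\operatorname{Re}y\ge b$. At infinity, $F(y)=1+R/y+O(|y|^{-2})$. The Poisson formula therefore gives

$$\log F(y)=\int\frac{\mu(d\omega)}{y-b-i\omega}\quad(\operatorname{Re}y>b),\qquad\mu(d\omega)=\frac{u(b+i\omega)}\pi d\omega.\tag{A.8}$$

Letting $y\to\infty$ shows that $\mu(\mathbb R)=R$. For $x>b$, it follows that

$$0\le u(x+i\omega)\le\frac R{x-b},\qquad\int u(x+i\omega)d\omega=\pi R.\tag{A.9}$$

This proves (a).

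*Step 2: proof of (b).* The Laplace transform of $k_t=e^{tD^*}k$ at $\bar y$ is the vector $z$ above. By Plancherel's theorem, (A.7), (A.9) and the inequality $e^{2u}-1\le2ue^{2u}$,

$$\int_0^\infty e^{-2xt}\|k_t\|_v^2dt\le\frac1{2\pi x}\int\{e^{2u(x+i\omega)}-1\}d\omega\le\frac Rxe^{2R/(x-b)}.$$

Take $x=b+(R/\delta)^{1/2}$.

*Step 3: concentration of $\mu$.* From now on assume $d\le R^{1-c}$. For $s\ge b$, let

$$U(s)=\sup\{u^+(y):|\operatorname{Im}y|\ge s\}.$$

Since $|F(y)|\le1+C\|k\|_H/(|y|-K)$ and $\|k\|_H^2\le nR$, we have $U(b)\le C\log n$.

Average the subharmonic function $u^+$ over a disc of radius $h$ whose center has $|\operatorname{Im}y|\ge s+h$. The part of the disc in $\operatorname{Re}y\le-b$ contributes nothing. The part in $\operatorname{Re}y>b$ is controlled by (A.9). The rest has area at most $4bh$. Hence

$$U(s+h)\le2R/h+2bU(s)/h.$$

Iterating with $h=4b$ gives $U(s_1)\le2R/b$ for some $s_1\le Cb\log\log n$. One more application, from $s/2$ to $s$, gives $U(s)\le12R/s$ for $s\ge2s_1$.

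Let $|\operatorname{Im}y|\ge4s_1$ and $\operatorname{Re}y\ge-b$. Consider the right half-disc with center $-b+i\operatorname{Im}y$ and radius $|\operatorname{Im}y|/2$. On it $u\le24R/|\operatorname{Im}y|$, and on its diameter $u\le0$. If $y$ lies inside, the harmonic measure of the arc at $y$ is at most $C(\operatorname{Re}y+b)/|\operatorname{Im}y|$. Thus

$$u(y)\le CR\,\frac{\operatorname{Re}y+b}{|\operatorname{Im}y|^2}.\tag{A.10}$$

If $y$ lies outside, (A.10) follows directly from the bound on $U$.

Set $\Omega=(Rb)^{1/2}$. For large $n$ we have $4s_1\le\Omega\le CR^{1-c/2}$. By (A.10),

$$\mu\{|\omega|>\Omega\}\le CRb/\Omega=C\Omega.$$

*Step 4: comparison with $e^{R/y}$.* Put $T=R^{1-c/8}$. For $\operatorname{Re}y\ge T$, splitting (A.8) at $|\omega|=\Omega$ gives

$$|\log F(y)-R/y|\le CR\Omega/T^2+C\Omega/T\le CR^{-c/4}.$$

This includes the first assertion of (c). Next let $\operatorname{Re}y<T$ and $|y|\ge R/\log^2R$. Then $|F(y)|\le2$, by (A.7) if $\operatorname{Re}y\le-b$ and by (A.10) otherwise. Also $|e^{R/y}|\le2$. So, for all $|y|\ge R/\log^2R$,

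$$|F(y)-e^{R/y}|\le CR^{-c/4}|e^{R/y}|+4\cdot1\{\operatorname{Re}y<T\}.\tag{A.11}$$

Cauchy's formula for $D^je^{tD}$ gives

$$k^{(j)}(\theta+t)=\frac1{2\pi i}\oint y^je^{ty}F(y)dy$$

over any circle about 0 of radius greater than $K$. For bounded $x=Rt$, the circle $|y|=R$ yields the bound $CR^{j+1}$.

For $1\le x\le\log^3R$, use the circle of radius $y_0=R/\sqrt x$. With $e^{R/y}$ in place of $F$, the integral for $j=r$ equals $y_0^{r+1}\mathrm I_{r+1}(2\sqrt x)$, where $\mathrm I_{r+1}$ is the modified Bessel function. On this circle $|e^{ty+R/y}|\le e^{2\sqrt x}$, and $|e^{ty}|\le2$ wherever $\operatorname{Re}y<T$. By (A.11), the replacement changes the integral by at most

$$y_0^{r+1}\big(CR^{-c/4}e^{2\sqrt x}+8\big).$$

Since $\mathrm I_{r+1}(2\sqrt x)\sim e^{2\sqrt x}/(2\sqrt\pi x^{1/4})$, this is at most half the main term when $x\ge x_0$ and $n$ is large. Part (c) follows. $\square$

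### A.4. Proofs of Theorems 2 and 3

**Proof of Theorem 2(i).** *Step 1: a stronger norm with the same leverage.* Take the norm in (A.6) with $\eta_1=\eta/2$ and $\eta_2=\eta$, and mark its associated objects with the subscript 1. Then $R_1\ge R_n(\eta)$, so Lemma 1(c) applies by $A_3$.

Let $B=R_1^{6r+1}$, and define a second norm by

$$v(t)=v_1(t)B^{\min(1,|t-\theta|/\eta_0)},\qquad\lambda=B/n.$$

It is admissible because $\log B\le C\log n$. Its square lies between $\|\cdot\|_{v_1}^2$ and $B\|\cdot\|_{v_1}^2$. Hence $R\le R_1$, and Lemma 1(a) gives $|F(y)|^2\ge|F_1(y)|^2/(3B)$ at $y=R_1/\log^2R_1$. Applying part (a) to $F$ and part (c) to $F_1$,

$$\frac R{y-b}\ge\frac{R_1}y-\frac12\log(3B)-o(1).$$

As $R_1/y=\log^2R_1$ and $\log B=O(\log R_1)$, we obtain $R\sim R_1$. So Lemma 1(c) applies to the second norm as well.

*Step 2: the test function.* For use in Theorem 3, we allow any $\beta\in W(L)$ that satisfies $A_4$(a) at a point $\theta'$ with $|\theta'-\theta|\le1/d$. All bounds below are uniform over these $\beta$. Put

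$$\delta=(1+\varepsilon/2)\frac{\kappa^2\log^2R}{4R},\qquad t_0=\theta'-\delta,\qquad\psi(t)=R^{-1/2}k(t-t_0+\theta).$$

For large $n$, $\delta\le(1+\varepsilon)\delta_n(\eta)$ and $|t_0-\theta|\le2/d$. Let $I=[t_0,\theta+\rho-\eta/4]$ in the sliding case and $I=[t_0,1]$ in the terminal case. By (A.1), (A.6) and $B\ge d^{6r+1}$,

$$\int_{[0,1]\setminus I}\psi^2\le1,\qquad\|\psi\|_H\le C(n/B)^{1/2},\qquad\|\psi^{(r)}\|_H\le C(n/d)^{1/2}.\tag{A.12}$$

We also need $|\psi^{(j)}|\le C$, for $j<r$, at each endpoint of $[0,1]$ outside $I$. Let $I'\subset[0,1]$ be the interval of length $1/d$ adjacent to that endpoint. The weight equals $B$ on the corresponding translate of $I'$, so $\int_{I'}\psi^2\le1/B$. Let $P$ be the Taylor polynomial of $\psi$ at the endpoint, of degree $m=\lceil\log n\rceil$. On $I'$, (A.1) gives

$$|\psi-P|\le C(n/B)^{1/2}/(m+1)!\le B^{-1/2}.$$

By the Nikolskii and Markov inequalities, $|P^{(j)}|\le C(m^2d)^{j+1/2}B^{-1/2}\le C$ on $I'$, as required.

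*Step 3: rejection of $I$.* Let $g\in W$ vanish on $I$, and put $w=\beta-g$. Integrate $\psi^{(r)}w$ by parts $r$ times on each component of $[0,1]\setminus I$. The resulting terms are bounded as follows.

- The integrals of $\psi w^{(r)}$, and the boundary terms at 0 and 1, are at most $C\|w\|_W$.
- In the sliding case, the boundary terms at the right end of $I$ vanish, because $w=0$ immediately to its left.
- At $t_0$ we have $|w^{(j)}(t_0)|=|\beta^{(j)}(t_0)|\le L\delta^{r-j-1/2}$ and $|\psi^{(r-1-j)}(t_0)|\le CR^{r-j-1/2}$. These terms are at most $C(R\delta)^r=R^{o(1)}$.

Thus

$$\Big|\int_{[0,1]\setminus I}\psi^{(r)}w\Big|\le C\|w\|_W+R^{o(1)}.\tag{A.13}$$

On $I$ we have $w=\beta$, which vanishes to the right of $\theta'$. By Lemma 1(c), the integral of $|\psi^{(r)}\beta|$ over $[t_0,t_0+x_0/R]$ is at most $CR^r\|\beta\|_{L^2[t_0,\theta']}\le C(R\delta)^r$. On the rest of $[t_0,\theta']$, the product $\psi^{(r)}\beta$ is nonnegative. Keep only $[\theta'-2/R,\theta'-1/R]$, where $\beta\ge c_0R^{-\alpha}$. This gives

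$$\int_I\psi^{(r)}w\ge R^{r-1/2-\alpha-o(1)}e^{2\sqrt{R\delta}}-R^{o(1)}=R^{\kappa(\sqrt{1+\varepsilon/2}-1)-o(1)}.\tag{A.14}$$

On the other hand, (A.2) and (A.12) give $|\int_0^1\psi^{(r)}w|\le C(n/d)^{1/2}\|w\|_\Gamma$. Combining this with (A.13) and (A.14),

$$\inf_{g=0\text{ on }I}\big\{\|\beta-g\|_W+(n/d)^{1/2}\|\beta-g\|_\Gamma\big\}\to\infty.$$

By (A.4) and (A.5), with probability tending to 1, no accepted interval contains $I$.

Now take $\theta'=\theta$. A candidate interval that meets $[\theta-s_0,\theta-\delta]$ either contains $I$ or meets $[\theta-s_0,\theta-\eta/4]$. The latter set is compact and disjoint from $\mathcal T$, so Theorem 1(ii) completes the proof. $\square$

**Proof of Theorem 2(ii) and (iii).** Put $\bar R=R_n(-\eta)$ and $\delta=(1-\varepsilon)\delta_n(-\eta)$. By $A_3$, $d\delta\to0$. We construct $g$ such that

$$g=\beta\text{ on }I_{\theta-\delta},\qquad\|g\|_W\to0,\qquad n\|g\|_\Gamma^2\to0.\tag{A.15}$$

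Take the norm in (A.6) with $\eta_1=-\eta$ and $\eta_2=-\eta/2$, so that $R\le\bar R$. Let $h(t)=\beta^{(r)}(t-\delta)1_{[\theta,\theta+\delta]}(t)$. By $A_4$(b), $\|h\|_2\le C\delta^\kappa$. Let $\psi$ represent the functional $\phi\mapsto\int h\phi$. Lemma 1(b) gives

$$\|\psi\|_v\le\|h\|_2\Big(\int_0^\delta\|k_t\|_v^2dt\Big)^{1/2}\le\bar R^{-\kappa+\kappa\sqrt{1-\varepsilon}+o(1)}\to0.$$

Set $w=h-v\psi$. Then $\|w\|_2\to0$, and for every $\phi\in H_n$,

$$\Big|\int w\phi\Big|=\frac{|\langle\phi,\psi\rangle_H|}n\le n^{-1/2}\|\psi\|_v\|\phi\|_H.\tag{A.16}$$

If $r=0$, take $g(t)=w(t+\delta)$. Otherwise, choose a smooth $\chi$ equal to 1 on $[0,1]$ and 0 on $[2,\infty)$, and take

$$g(t)=\int_0^{2\delta}\zeta(s)w(t+\delta+s)ds,\qquad\zeta(s)=\frac{(-1)^rs^{r-1}}{(r-1)!}\chi(s/\delta).$$

For large $n$, $g$ is supported in $[0,1]$. For $t\in I_{\theta-\delta}$, only the part $h$ of $w$ contributes, and Taylor's formula at $\theta$ gives $g(t)=\beta(t)$. The distributional derivatives of $\zeta1_{[0,\infty)}$ of orders $0,\ldots,r$ are measures whose total variation is bounded uniformly in $\delta$. Hence $\|g\|_W\le C\|w\|_2$. Applying (A.16) to translates of $\phi$, and using (A.1) and (A.2), gives $n\|g\|_\Gamma^2\to0$. This proves (A.15).

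For large $n$, the function $\beta-g$ belongs to $W(L)$ and vanishes on $I_{\theta-\delta}$. The Kullback–Leibler divergence between the laws of the sample under $\beta$ and $\beta-g$ is $n\|g\|_\Gamma^2/(2\sigma^2)\to0$. An honest set contains $I_{\theta-\delta}$ with probability at least $p-o(1)$ under $\beta-g$, and hence under $\beta$. This proves (ii).

By Theorem 1(i), part (ii) applies to $\hat{\mathcal T}$ with $p=1$. Combining it with (i) and letting $\varepsilon,\eta\downarrow0$ proves (iii). $\square$

**Proof of Theorem 3.** Terminal intervals are nested. Step 3 above and Theorem 1(i) therefore give

$$\theta_\beta-(1+\varepsilon)\delta_n(\eta)\le\inf\hat{\mathcal T}\le\theta_\beta$$

with probability tending to 1, uniformly over $\mathcal F_n$. By stability, the estimator $\inf\hat{\mathcal T}+\delta_n/2$ proves the claim for $x>1/2$.

For the lower bound, take $\beta$, $\delta$ and $g$ as in (A.15). Extend $\beta$ by zero to the right, and put $\Delta=\beta-g-\beta(\cdot+\delta)$. Then $\Delta=0$ on $[\theta-\delta,1]$ and $\|\Delta\|_W\to0$. Let

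$$\bar\Delta(t)=\int_t^1\frac{(s-t)^{r-1}}{(r-1)!}|\Delta^{(r)}(s)|ds,$$

or $\bar\Delta=|\Delta|$ if $r=0$. This function vanishes on $[\theta-\delta,1]$, dominates $|\Delta|$, and tends to 0 in $W$.

We have $\beta+\bar\Delta\ge\beta$ and $\beta-g+\bar\Delta\ge\beta(\cdot+\delta)$. For large $n$, the two functions on the left thus belong to $\mathcal F_n$, with boundary points $\theta$ and $\theta-\delta$. They differ by $g$, so the total variation distance between their laws tends to 0. If $x<1/2$, choose $\varepsilon$ and $\eta$ so that $\delta>2x\delta_n$ eventually. No estimate is within $x\delta_n$ of both points, and the claim follows. $\square$

### A.5. Proofs of Theorem 4 and Proposition 1

We use two published results.

First, let $\mathcal K_m(S)$ be the maximum of $P(\theta)^2$ over polynomials of degree below $m$ with $\int_SP^2\le1$. If $S$ is a finite union of intervals with endpoint $\theta$ and equilibrium density $\omega_S$, then

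$$\frac{\mathcal K_m(S)}{m^2}\to\pi^2\lim_{t\uparrow\theta}(\theta-t)\omega_S(t)^2.\tag{A.17}$$

This is Theorem 1.2 of Danka and Totik (2018). By their formulas (1.7) and (1.8), the limit for $S(\eta)$ is continuous in $\eta$ and equals $q$ at $\eta=0$.

Second, the formula of Yovits and Jackson (1955) for causal filtering in white noise states that, for stationary $X$ with bounded spectral density $f$ and $x>0$,

$$\min_g\Big[xE\Big\{X(\theta)-\int_{-\infty}^\theta gX\Big\}^2+\int_{-\infty}^\theta g^2\Big]=\frac1{2\pi}\int\log\{1+xf(\omega)\}d\omega=:\Phi(x).\tag{A.18}$$

See also Snyders (1972).

**Proof of Theorem 4.** All the covariances are injective, so $A_1$ holds for Gaussian $X$. In each case, $A_3$ follows from the orders of $d_n$ and $R_n(\eta)$ established below.

*Condition $A_2$.* In the stationary cases, the reproducing kernel norm is $\|\phi\|_H^2=(2\pi)^{-1}\int|\hat\phi|^2/f$. Truncate the spectrum at $K=(2a^{-1}\log n)^{1/\gamma}$.

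For the two eigenbases, truncate at degree $m=\lceil C\log n\rceil$ with $C$ large. In the trigonometric case, $D$ acts within each frequency and has norm $O(m)$. The orthonormal Legendre polynomials satisfy $\ell_j'=\sum_{i<j}c_{ij}\ell_i$ with $|c_{ij}|\le2(2j+1)$. In the basis $\lambda_j^{1/2}\ell_j$, the entries of $D$ are therefore $O(me^{-a(j-i)/2})$, and Schur's test gives $K=O(m)$.

*Case (i).* Work with the full reproducing kernel space, as permitted by Section A.1. Choose a Gevrey cutoff $\chi$, supported near $\theta$, with $0\le\chi\le1$, $\chi(\theta)=1$, and $|\hat\chi(\omega)|\le C\exp(-|\omega|^{\gamma'})$ for some $\gamma'\in(\gamma,1)$. Subadditivity of $|\omega|^\gamma$ and Young's inequality give $\|\chi\phi\|_H^2\le C\|\phi\|_H^2$.

The sets $S(\eta)$ and $(-\infty,\theta]$ agree on the support of $\chi$. Multiplication by $\chi$ thus carries competitors in (3.1) for either set to competitors for the other, with $n$ changed by the factor $C$. By duality, the value for the half-line is (A.18). Hence

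$$\{1-o(1)\}\Phi(n/C)\le R_n(\eta)\le\Phi(Cn).$$

Both bounds are asymptotic to $(2\pi)^{-1}\int(\log n-a|\omega|^\gamma)_+d\omega$, which is the stated expression.

*Case (iii).* Let $N=\gamma\log n/\{2(\gamma-1)\log\log n\}$. Every competitor in (3.1) satisfies

$$|\phi^{(m)}|\le\Big(\frac n{2\pi}\int\omega^{2m}f\Big)^{1/2}\le\sqrt n\,C^mm^{m/\gamma}.$$

For $m=\lceil(1+\varepsilon)N\rceil$, its Taylor remainder of order $m$ is $o(1)$ on $[-1,2]$. Thus $R_n(\eta)\le\{1+o(1)\}\mathcal K_m(S(\eta))$.

Conversely, let $m=\lfloor(1-\varepsilon)N\rfloor$, and let $P$ attain $\mathcal K_m(S(\eta))$. Then $|P(t)|\le C^m(1+|t-\theta|)^{m-1}$ on the real line. With $\omega_0=\{\varepsilon\log n/(2a)\}^{1/\gamma}$, set

$$\phi(t)=P(t)\Big[\frac{\sin\{\omega_0(t-\theta)/m\}}{\omega_0(t-\theta)/m}\Big]^m.\tag{A.19}$$

We have $\phi(\theta)=P(\theta)$, $|\phi|\le|P|$, and

$$|\phi(t)|\le\frac{\{C(1+m/\omega_0)\}^m}{1+|t-\theta|}.$$

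The spectrum of $\phi$ lies in $[-\omega_0,\omega_0]$, where $f\ge cn^{-\varepsilon/2}$. Therefore

$$\|\phi\|_H^2\le Cn^{\varepsilon/2}\{C(1+m/\omega_0)\}^{2m}=n^{1-\varepsilon/2+o(1)}.$$

Thus $R_n(\eta)\ge\{1-o(1)\}\mathcal K_m(S(\eta))$. Now (A.17) gives both the formula and stability.

*Case (ii).* The unit balls of the spaces $H_n$ are uniformly bounded on a fixed complex neighborhood of $[0,1]$. For small $\eta_0$, Bernstein's approximation theorem puts every competitor in (3.1) within $o(1)$ of a polynomial of degree $C\log n$ on $[-\eta_0,1+\eta_0]$. Hence $R_n(\eta)\le C(\log n)^2$.

For the reverse bound, take $m=\lfloor\varepsilon\log n\rfloor$ with $\varepsilon$ small, and use the following test functions.

- In the stationary case, use (A.19) with $\omega_0=m$.
- In the Legendre case, use the extremal polynomial $P$ itself.
- In the trigonometric case, put $x(t)=\cos2\pi(t-\theta-\rho/4)$, which maps $S(\eta)$ into $[-1,x(\theta)]$. Use $x'(t)P\{x(t)\}$, where $P$ is the extremal polynomial for the right endpoint of that interval.

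Each function satisfies $\int_{S(\eta)}\phi^2\le C$, $\phi(\theta)^2\ge cm^2$, and $\|\phi\|_H^2\le C^m=o(n)$. Hence $R_n(\eta)\ge c(\log n)^2$.

Finally, let $f$ be nonincreasing and take the terminal family. For $s>1$, replacing $\phi(\theta+t)$ by $s^{-1/2}\phi(\theta+t/s)$ stretches $S(\eta)$ by the factor $s$ and preserves the integral in (3.1). It does not increase $\|\phi\|_H$. So $(\theta+\eta)R_n(\eta)$ is nondecreasing in $\eta$. Since $R_n(\eta)$ is nonincreasing, the design is stable. $\square$

**Proof of Proposition 1.** (i) Let $t_n=\theta-s_n$ and $m=\lceil8d\rceil$. Let $G_j$ be the $r$-fold integral of $\ell_j$ from 0. For $j\ge m+r$, it is orthogonal to polynomials of degree below $m$, and it equals $\{t(1-t)\}^r$ times a multiple of the Jacobi polynomial $P_{j-r}^{(r,r)}(2t-1)$. Darboux's formula (Szegő (1975, Theorem 8.21.8)) gives

$$G_j(t)=j^{-r}\{c(t)\cos(j\vartheta+\vartheta')+O(1/j)\}$$

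uniformly near $\theta$, where $\cos\vartheta=2t-1$, the phase $\vartheta'$ does not depend on $j$, and $c(t)$ is bounded away from zero. Hence

$$V=\sum_{j=m+r}^{2m+r}G_j(t_n)^2\ge cm^{1-2r}.$$

Take $g=\beta(t_n)V^{-1}\sum_jG_j(t_n)G_j$, with the same range of summation. Then $g(t_n)=\beta(t_n)$. Condition $A_4$ gives $|\beta(t_n)|\le Cs_n^\alpha$, so $\|g\|_W\le Cs_n^\alpha m^{r-1/2}\to0$. Also $n\|g\|_\Gamma^2\to0$ by (A.3). Compare $\beta$ with $\beta-g$ as in Theorem 2(ii).

(ii) Write $s=s_n$. Multiply $\beta1_{[0,\theta]}$ by a smooth cutoff that rises from 0 to 1 on $[\theta-2s,\theta-s]$. Add rescaled smooth bumps on $[\theta-3s,\theta-2s]$ to cancel all moments of order below $\lceil\nu\rceil$. By $A_4$ and scaling, the resulting $g$ equals $\beta$ on $I_{\theta-s}$ and satisfies $\|g\|_W\le Cs^\kappa$ and $\|g\|_2\le Cs^{\alpha+1/2}$. The vanishing moments give

$$\|g\|_\Gamma^2\le C\int|\hat g(\omega)|^2|\omega|^{-2\nu}d\omega\le Cs^{2\nu}\|g\|_2^2=o(1/n).$$

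So (A.15) holds with $s$ in place of $\delta$, and the conclusion follows as before. $\square$
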